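# Partial Hard Thresholding: The Optimal Number of Iterations for Every Sparse Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

How many iterations does a thresholding algorithm need to find the support of an $s$-sparse signal? Shen and Li [NIPS, 2017] gave the bound $O(s\kappa\log\kappa)$ for partial hard thresholding (PHT), where $\kappa$ is a restricted condition number. We show that PHT with freedom parameter $r$, started with enough unused sparsity budget, needs only $O(\Lambda+\kappa s/r)$ iterations. Here $\Lambda$ is an explicit function of $\kappa$ and the magnitudes of the signal. It is at most $s$, and is $O(\sqrt\kappa\log 2R)$ for a signal of dynamic range $R$. For a suitable $r$, PHT therefore takes $O(\min\{s,\sqrt\kappa\log 2R\})$ iterations with $O(\kappa s)$-sparse iterates. For every signal, every $r$ and every $\kappa$ above an absolute constant, our bound is optimal up to a constant factor among deterministic methods that add $r$ coordinates per iteration. From an arbitrary start we prove an $O(\kappa s)$ bound and show that it is tight. Our signal strength condition also drops the earlier factor $\sqrt\kappa$.

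## 1 Introduction

We study the recovery of the support of an arbitrary $s$-sparse signal $\bar x\in\mathbb R^d$ from a loss function $F$ that encodes the measurements. The algorithms of interest alternate between choosing a small set of coordinates and minimizing $F$ over that set. Partial hard thresholding [9], written PHT($r$), keeps at most $k$ coordinates and admits at most $r$ new ones per iteration. Its two ends are orthogonal matching pursuit with replacement (OMPR, $r=1$) [8] and hard thresholding pursuit (HTP, $r=k$) [7].

Under the restricted isometry property (RIP), HTP finds the support in $O(s)$ iterations [3]. For an arbitrary condition number $\kappa$, Shen and Li [16, Theorem 4] gave the bound $O(s\kappa\log\kappa)$ for PHT($r$). Their condition on the smallest entry of $\bar x$ carries a factor $\sqrt\kappa$. They asked whether the factors $\log\kappa$ and $\sqrt\kappa$ are needed. They also observed that increasing $r$ stops helping beyond some point, which their theory did not explain.

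The other RIP-free iteration bounds that we know for such methods are also at least linear in $\kappa$. Orthogonal matching pursuit (OMP) takes $O(s\kappa\log\kappa)$ iterations [22, 17]. Linear convergence results [10, 21, 2] give bounds in terms of the dynamic range $R=\|\bar x\|/\bar x_{\min}$. Axiotis and Sviridenko [1, 2] lowered the budget to $k=O(\kappa s)$ by adaptive regularization; see [12] on the computational barrier at this order. The analyses of momentum in [11] and of multiple insertions in [20] assume a bounded condition number. The table lists orders of magnitude for a start at the origin.

| Method | Iterations | Budget $k$ |
|---|---|---|
| PHT($r$), $r\ge s$ [16] | $s\kappa\log\kappa$ | $\kappa^2s$ |
| OMP [22, 17] | $s\kappa\log\kappa$ | $s\kappa\log\kappa$ |
| Iterative hard thresholding (IHT), HTP [10, 21] | $\kappa\log(\kappa R)$ | $\kappa^2s$ |
| Regularized IHT [2] | $\kappa\log(\kappa R)$ | $\kappa s$ |
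| PHT($r$), Corollary 4 | $\min\{s,\sqrt\kappa\log 2R\}$ | $\kappa s$ |

These are iteration counts. An IHT iteration has no minimization step and is cheaper than the others.

**Contribution.** Our main result, Theorem 3, bounds the number of iterations of PHT($r$) by $1+\Lambda+16\kappa s/r$ when the initial support leaves room for the insertions. Theorem 9 gives a matching lower bound for each individual signal, on noiseless least squares. For an arbitrary start, Theorem 5 removes both $\log\kappa$ and $\sqrt\kappa$ from the result of [16], and Theorem 10 shows that $\kappa s$ is then the true worst-case order. It follows that an intermediate $r$ beats both OMPR and HTP by a factor of order $\kappa$ in the worst case. We also correct the sparsity condition of [16] for $r\ll s$.

Several ideas come from earlier work. Until its budget is used up, PHT($r$) coincides with generalized OMP [13, 20], so Theorem 3 is also a result about that method. In unconstrained optimization, minimizing over the span of past gradients is known to give acceleration [14, 4]. Our lower bounds adapt the tridiagonal construction of [15] and decoy constructions like those of [6, 17], and they use the interpolation theorem of [18].

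**Roadmap.** Section 2 states the algorithm and the upper bounds, and Section 3 outlines their proof. Section 4 states the lower bounds, and Section 5 lists open problems. Complete proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the $\ell_2$ norm, $[n]=\{1,\dots,n\}$, and $\mathbf 1_U$ for the indicator vector of a set $U$. The complement of $U$ is $\overline U$, and $x_U$ is $x$ with the entries outside $U$ set to zero. The set $\mathrm{supp}(x,m)$ indexes the $m$ largest entries of $x$ in magnitude, and $\nabla_mF(x)$ is the gradient restricted to its $m$ largest entries. The target $\bar x$ has support $S$ of size $s\ge1$, and $\bar x_{\min}$ is its smallest non-zero magnitude. Logarithms are natural, and $\mathrm C$ denotes an absolute constant.

## 2 Partial Hard Thresholding

Fix integers $1\le r\le k$ with $d\ge k+r$, and a step size $\eta>0$. The algorithm starts from a set $S^0$ with $|S^0|\le k$ and the minimizer $x^0$ of $F$ over $S^0$. We call $S^0=\emptyset$ the *cold start*. For $t\ge1$,

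$$
\begin{aligned}
z^t&=x^{t-1}-\eta\nabla F(x^{t-1}),\\
J^t&=S^{t-1}\cup\{\text{the } r \text{ indices outside } S^{t-1} \text{ with largest } |z^t_i|\},\\
S^t&=\{\text{the } \min\{k,|J^t|\} \text{ indices in } J^t \text{ with largest } |z^t_i|\},\\
x^t&=\arg\min\{F(x):\mathrm{supp}(x)\subset S^t\}.
\end{aligned}
$$

Ties are broken by any fixed rule. This is the recursion in Appendix A of [16], with one convention: a selected index stays in $S^t$ even if its entry of $z^t$ is exactly zero.

**Definition 1.** A differentiable $F$ is restricted strongly convex (RSC) at level $m$ with parameter $\rho^->0$ if, whenever $\|x-x'\|_0\le m$,

$$F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle\ge\tfrac{\rho^-}{2}\|x-x'\|^2 .$$

It is restricted smooth (RSS) at level $m$ with parameter $\rho^+$ if the left side is at most $\frac{\rho^+}{2}\|x-x'\|^2$ for the same pairs.

All our upper bounds assume that

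$$F\text{ is }\rho^-\text{-RSC at level }k+s,\qquad F\text{ is }\rho^+\text{-RSS at level }2r,\qquad 0<\eta<1/\rho^+. \tag{1}$$

We put $\kappa=\rho^+/\rho^-\ge1$. Theorem 4 of [16] assumes both properties at level $2k$, which implies (1).

We say that PHT($r$) *succeeds within $t_{\max}$ iterations* if $F(x^t)\le F(\bar x)$ for all $t\ge t_{\max}$. By Lemma 12, success gives exact support recovery, namely $S\subset S^t$ and $\mathrm{supp}(x^t,s)=S$ for all such $t$, provided that

$$\bar x_{\min}>\frac{2\sqrt2}{\rho^-}\,\|\nabla_{k+s}F(\bar x)\|. \tag{2}$$

The corresponding condition in [16] has a constant larger than $\sqrt\kappa+3$ in place of $2\sqrt2$. Conditions of the form (2) were known for other algorithms [22, 1]. Concave penalties allow weaker, entrywise conditions [5], and we do not claim that (2) is optimal.

### 2.1 Deterministic Analysis

The number of iterations is governed by the following quantity.

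**Definition 2.** Let $W(\tau)=\sum_{i:\,\bar x_i^2\le\tau}\bar x_i^2$. For $p\ge1$, the *depth* of $\bar x$ is

$$\Lambda_p(\bar x)=\int_0^\infty\frac{\min\{W(\tau),\,p\tau\}}{\tau^2}\,d\tau .$$

Each non-zero entry contributes exactly $1$ to $\int W(\tau)\tau^{-2}d\tau$. Also, $W$ vanishes below $\bar x_{\min}^2$ and never exceeds $\|\bar x\|^2$. Hence

$$\Lambda_p(\bar x)\le s\qquad\text{and}\qquad \Lambda_p(\bar x)\le p\left(1+\max\Big\{0,\ \log\frac{\|\bar x\|^2}{p\,\bar x_{\min}^2}\Big\}\right). \tag{3}$$

The first bound is attained when $\bar x_i^2=2^{-i}$ and $p\ge2$. The second is attained by a signal with $s\ge p$ equal magnitudes.

**Theorem 3.** *Assume (1), and let*

$$t_{\max}=1+\Big\lfloor \Lambda_{7\sqrt\kappa}(\bar x)+\frac{16\kappa s}{r}\Big\rfloor .$$

*If $k\ge|S^0|+r\,t_{\max}$, then PHT($r$) succeeds within $t_{\max}$ iterations. In particular, under (2), $\mathrm{supp}(x^t,s)=S$ for all $t\ge t_{\max}$.*

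The bound does not depend on the step size. It decreases like $1/r$ until $r$ is of order $\kappa s/\Lambda_{7\sqrt\kappa}(\bar x)$, and then levels off. This has the same form as the saturation reported in [16], although our result concerns the worst-case loss. Balancing the two terms gives the following.

**Corollary 4.** *Let $1\le\ell\le s$ satisfy $\ell\ge\Lambda_{7\sqrt\kappa}(\bar x)$. Assume (1) with $r=\lceil\kappa s/\ell\rceil$ and $k\ge20\kappa s$. From the cold start, PHT($r$) succeeds within $18\ell$ iterations.*

The choice $\ell=s$ needs no information about the magnitudes, and it gives an iteration count that is free of $\kappa$. Given an upper bound $R$ on the dynamic range, (3) allows $\ell=\min\{s,\,7\sqrt\kappa(1+2\log R)\}$. This is an accelerated rate, obtained without momentum.

The next theorem allows any start, including a full support, and it covers HTP.

**Theorem 5.** *Assume (1) and $k\ge2s+2s/(\eta\rho^-)^2$. Let $\kappa_\eta=\kappa/(1-(\eta\rho^+)^2)$. From any $S^0$, PHT($r$) succeeds within*

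$$t_{\max}=1+\Big\lfloor32\kappa_\eta\Lambda_1(\bar x)+\frac{16\kappa_\eta s}{\min\{r,s\}}\Big\rfloor\le1+48\kappa_\eta s$$

*iterations.*

For $\eta=1/(2\rho^+)$ the bound is at most $1+64\kappa s$. When $r\ge s$, the hypotheses of [16, Theorem 4] imply those of Theorem 5, and they imply (2). When $r<s$, that theorem is stated with the smaller budget $k=s+O(\kappa^2r)$. Proposition 11 shows that this budget does not suffice from an arbitrary start.

### 2.2 Statistical Results

Consider the model $y=A\bar x+e$. The $N$ rows of $A$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma_{jj}\le1$, and $e\sim\mathcal N(0,\omega^2I)$ is independent of $A$. Let $\sigma_{\min}>0$ and $\sigma_{\max}$ be the extreme eigenvalues of $\Sigma$. Take

$$F(x)=\frac1{2N}\|y-Ax\|^2,\qquad \kappa=4\sigma_{\max}/\sigma_{\min},\qquad k=\lceil20\kappa s\rceil\le d/2 .$$

The singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ [19, Corollary 5.35]. Apply this to each whitened submatrix of $A$ with at most $2k$ columns, and take a union bound. For $N\ge\mathrm C\kappa s\log d$, with probability $1-O(1/d)$, the RSC and RSS properties in (1) hold with $\rho^-=\sigma_{\min}/2$ and $\rho^+=2\sigma_{\max}$, and every column has norm at most $\sqrt{2N}$. A Gaussian tail bound then gives $\|\nabla F(\bar x)\|_\infty\le\mathrm C\omega\sqrt{\log d/N}$ with probability $1-O(1/d)$.

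Corollary 4 therefore recovers the support in $O(\min\{s,\sqrt\kappa\log2R\})$ iterations as soon as

$$N\ge \mathrm C\kappa s\log d\qquad\text{and}\qquad\bar x_{\min}\ge\frac{\mathrm C\omega}{\sigma_{\min}}\sqrt{\frac{\kappa s\log d}{N}} .$$

For $r\ge s$, Theorem 4 of [16] requires a further factor $\kappa$ on the right side of each inequality.

## 3 Proof Sketch

The proofs in [3, 16] wait for the estimation error to contract until the next group of entries becomes visible. We instead divide the steps into two kinds and count each kind by an integral.

Step $t$ takes $x^t$ to $x^{t+1}$. Let $I_t=S^{t+1}\setminus S^t$ be the inserted set and $M_t=S\setminus S^t$ the missing set. Put

$$\Delta_t=F(x^t)-F(\bar x),\qquad v_t=\|\bar x_{M_t}\|^2,\qquad w_t=\|\bar x_{I_t}\|^2,\qquad \Phi_t=\Delta_t+\tfrac{\rho^-}{2}v_t .$$

Write $g^t=\nabla F(x^t)$. Let $\gamma_t$ be the largest $|g^t_i|$ over $i\notin S^t\cup I_t$, or zero if there is no such index.

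**Lemma 6.** *Under (1), every step satisfies $\|g^t_{I_t}\|^2\ge|I_t|\gamma_t^2$ and*

$$\Phi_t+\tfrac{\rho^-}{2}\|x^t_{\overline S}\|^2\le\|g^t_{I_t}\|\sqrt{w_t}+\gamma_t\|\bar x_{M_t}\|_1, \tag{4}$$

$$\Delta_t-\Delta_{t+1}\ge\frac{1-(\eta\rho^+)^2}{2\rho^+}\,\|g^t_{I_t}\|^2 . \tag{5}$$

*If the step deletes no index, (5) holds with numerator $1$.*

Call step $t$ *capturing* if $\|g^t_{I_t}\|\sqrt{w_t}\ge\Phi_t/2$, and *exploring* otherwise. In an exploring step, (4) forces $\gamma_t$ to be large. Every inserted coordinate has a gradient entry at least as large, so inserting $r$ coordinates multiplies the guaranteed progress by $r$.

**Lemma 7.** *Assume (1) and $\Delta_T>0$. Suppose that every exploring step $t<T$ satisfies $\Delta_t-\Delta_{t+1}\ge c\gamma_t^2$, where $c>0$. Then there are at most $8s/(c\rho^-)$ such steps.*

A capturing step that deletes nothing lowers both terms of $\Phi_t$:

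$$\Phi_t-\Phi_{t+1}\ge\frac{\Phi_t^2}{8\rho^+w_t}+\frac{\rho^-w_t}{2}. \tag{6}$$

If $w_t$ is small, the loss falls quickly. If $w_t$ is large, the missing energy does. The right side is always at least $\Phi_t/(2\sqrt\kappa)$, which is the source of the acceleration. Sorting the steps by the size of $w_t$ gives a finer count.

**Lemma 8.** *Assume (1) and $\Delta_T>0$. If no step $t<T$ deletes an index, then at most $\Lambda_{2\pi\sqrt\kappa}(\bar x)$ of these steps are capturing.*

Theorem 3 follows by adding the two counts. When indices can be deleted, the missing energy can grow again. Only the decrease of the loss can then be used, and this leads to Theorem 5.

## 4 Lower Bounds

A *pursuit scheme of width $r$* is a deterministic rule that produces sets $\emptyset=U^0\subset U^1\subset\cdots$ with $|U^{t+1}\setminus U^t|\le r$. The set $U^{t+1}$ may depend in any way on the values of $F$ and of the full gradient $\nabla F$ at all vectors supported in $U^t$. Cold-started PHT($r$) is such a scheme, with $U^t=J^1\cup\dots\cup J^t$. The scheme may be designed with knowledge of $\kappa$ and of the non-zero values of $\bar x$.

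**Theorem 9.** *Let $\kappa\ge324$ and $d\ge(r+\kappa)s$. Fix any $\bar x$ with $s$ non-zero entries and any pursuit scheme of width $r$. There are a coordinate permutation $\bar x'$ of $\bar x$ and a matrix $A$, with $A^\top A$ of condition number at most $\kappa$, such that on $F(x)=\frac12\|A(x-\bar x')\|^2$,*

$$\mathrm{supp}(\bar x')\subset U^t\quad\Longrightarrow\quad t\ge\max\Big\{\frac{\Lambda_{7\sqrt\kappa}(\bar x)}{700},\ \frac{\lfloor\kappa/4\rfloor s}{r}\Big\}.$$

Thus Theorem 3 is optimal up to an absolute constant for each signal and each $r$. Its requirement of unused budget cannot be dropped.

**Theorem 10.** *Let $\kappa\ge500$, let $s$ be even, and let $k\ge\kappa s$, $1\le r\le k$, $0\le k_0\le k$ and $\eta>0$. In some dimension $d$, there are a $1$-strongly convex, $\kappa$-smooth $F$ whose minimizer $\bar x$ has $s$ non-zero entries, and a set $S^0$ of size $k_0$, such that PHT($r$) has $S\not\subset S^t$ for all*

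$$t<\frac{\kappa}{750}\Big(s-\frac{k-k_0}{r}-2\Big).$$

Taking $k_0=k$ shows that the order $\kappa s$ in Theorem 5 is tight for every $r$, however large $k$ is. Taking $k_0=0$ and $r=k$ shows that HTP is this slow even from the cold start.

To compare the members of the family, take $\kappa\ge500$, an even $s\ge4$, $\eta=1/(2\rho^+)$ and $k\ge10\kappa^2s$. From the cold start, the worst-case number of iterations is

$$\Theta(\kappa s)\ \text{ for OMPR},\qquad \Theta(s)\ \text{ for PHT}(\lceil\kappa\rceil),\qquad \Theta(\kappa s)\ \text{ for HTP}.$$

Finally, the budget in Theorem 5 has the right order for every $r$ when $\kappa\ge2$. Obstructions of order $\kappa^2s$ are known for OMPR and IHT [1, 2]. We include a noiseless version because it bears on the comparison with [16].

**Proposition 11.** *Let $\rho^+>\rho^->0$ and $k<(1-1/\kappa)^2s/(2\eta\rho^-)^2$. There is a quadratic $F$, with Hessian eigenvalues in $\{\rho^-,\rho^+\}$ and minimizer $\bar x$, and a set $S^0$ disjoint from $S$, such that $S^t=S^0$ for all $t$ and all $r$.*

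For $\kappa=3$, $\eta=1/(2\rho^+)$ and $r=1$, this covers all $k<4s$, whereas [16, Theorem 4] permits $k=s+145$. That statement therefore fails for $s\ge49$. The case $r<s$ of Lemma 15 in [16] needs $|S\setminus(S^t\cup S^{t-1})|\le r$, which need not hold.

## 5 Conclusion and Future Work

With enough unused budget, PHT($r$) finds the support in $O(\Lambda_{\sqrt\kappa}(\bar x)+\kappa s/r)$ iterations. For large $\kappa$, no deterministic scheme of the same width has a better worst-case order on any signal. From a full support, the worst case is $\Theta(\kappa s)$.

Three questions remain. We have not extended Theorem 9 to randomized schemes. The function in Theorem 10 is not claimed to be quadratic, so that theorem does not settle the worst case of HTP on least squares. We have also not treated two-stage methods, which [16] proposed as a further direction.

## A Proofs for Section 2

We begin with the lemmas of Section 3. Lemmas 12–16 are in Appendix C.

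*Proof of Lemma 6.* We drop the index $t$ from $x$, $g$, $I$ and $M$. Since $x$ minimizes $F$ over $S^t$, the gradient $g$ vanishes on $S^t$. So $z^{t+1}$ equals $x$ on $S^t$ and $-\eta g$ elsewhere. The selection rule then gives $|g_i|\ge\gamma_t$ for all $i\in I$, which proves the first claim.

RSC and $\langle g,x\rangle=0$ give

$$\Delta_t+\tfrac{\rho^-}{2}\|x-\bar x\|^2\le-\langle g,\bar x\rangle=-\langle g_I,\bar x_I\rangle-\langle g_{M\setminus I},\bar x_{M\setminus I}\rangle .$$

Since $\|x-\bar x\|^2\ge v_t+\|x_{\overline S}\|^2$, inequality (4) follows.

Let $D=S^t\setminus S^{t+1}$. Then $|D|\le|I|\le r$, and $|x_j|\le\eta|g_i|$ for all $j\in D$ and $i\in I$. Hence $\|x_D\|\le\eta\|g_I\|$. The vector $x-x_D-g_I/\rho^+$ is supported in $S^{t+1}$ and differs from $x$ in at most $2r$ entries. By RSS,

$$F(x^{t+1})\le F(x)-\frac{\|g_I\|^2}{2\rho^+}+\frac{\rho^+}{2}\|x_D\|^2 .$$

This proves both forms of (5). $\square$

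In particular $\Delta_t$ is non-increasing. To prove success within $T$ iterations, it is therefore enough to show that $\Delta_T\le0$.

*Proof of Lemma 7.* Define

$$\psi(\gamma)=\sum_{i\in S}\max\Big\{0,\ 2\gamma|\bar x_i|-\tfrac{\rho^-}{2}\bar x_i^2\Big\}.$$

This function is continuous and piecewise linear. It is zero up to $\rho^-\bar x_{\min}/4$ and strictly increasing afterwards. So $f(h)=(\psi^{-1}(h))^{-2}$ is well defined and decreasing for $h>0$.

In an exploring step, (4) gives $\Phi_t\le2\gamma_t\|\bar x_{M_t}\|_1$, and hence $0<\Delta_t\le\psi(\gamma_t)$. Thus $\gamma_t^2f(\Delta_t)\ge1$, and $c\le(\Delta_t-\Delta_{t+1})f(\Delta_t)$. By Lemma 13 and the substitution $h=\psi(\gamma)$, the number of exploring steps times $c$ is at most

$$\int_0^\infty f(h)\,dh=\int_0^\infty\frac{\psi'(\gamma)}{\gamma^2}\,d\gamma=\sum_{i\in S}2|\bar x_i|\int_{\rho^-|\bar x_i|/4}^\infty\frac{d\gamma}{\gamma^2}=\frac{8s}{\rho^-}.\qquad\square$$

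*Proof of Lemma 8.* Without deletions, the sets $I_t$ are disjoint and $v_{t+1}=v_t-w_t$. So $\Phi_0\ge\dots\ge\Phi_T>0$. A capturing step has $w_t>0$ and $\|g^t_{I_t}\|^2\ge\Phi_t^2/(4w_t)$. With Lemma 6, this proves (6).

For $\tau>0$, let $V(\tau)$ be the sum of $w_t$ over the capturing steps $t<T$ with $w_t\le\tau$. We bound $V(\tau)$ in two ways.

First, every index inserted in such a step has $\bar x_i^2\le\tau$. Since the sets $I_t$ are disjoint, $V(\tau)\le W(\tau)$.

Second, for such a step (6) gives

$$\Phi_t-\Phi_{t+1}\ge w_t\Big(\frac{\Phi_t^2}{8\rho^+\tau^2}+\frac{\rho^-}{2}\Big).$$

Lemma 13 then yields

$$V(\tau)\le\int_0^\infty\Big(\frac{h^2}{8\rho^+\tau^2}+\frac{\rho^-}{2}\Big)^{-1}dh=2\pi\sqrt\kappa\,\tau .$$

Since $\int_w^\infty w\tau^{-2}d\tau=1$ for every $w>0$, the number of capturing steps equals $\int_0^\infty V(\tau)\tau^{-2}d\tau$. By the two bounds, this is at most $\Lambda_{2\pi\sqrt\kappa}(\bar x)$. $\square$

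### A.1 Proof of Theorem 3 and Corollary 4

Let $T=t_{\max}$ and suppose that $\Delta_T>0$. Since $k\ge|S^0|+rT$, every step $t<T$ inserts $r$ indices and deletes none. By Lemma 6, Lemma 7 applies with $c=r/(2\rho^+)$. So at most $16\kappa s/r$ steps are exploring. By Lemma 8, at most $\Lambda_{7\sqrt\kappa}(\bar x)$ steps are capturing. The two counts add up to less than $T$, which is a contradiction. The statement on the support follows from Lemma 12.

For the corollary, note that $\kappa s/\ell\le r\le2\kappa s/\ell$. Hence $t_{\max}\le1+17\ell\le18\ell$, and $r\,t_{\max}\le2r\ell+16\kappa s\le20\kappa s$. $\square$

### A.2 Proof of Theorem 5

Let $T=t_{\max}$ and $r'=\min\{r,s\}$, and suppose that $\Delta_T>0$.

**Steps with few insertions are capturing.** Suppose $t<T$ and $|I_t|<r'$. Some index of $J^{t+1}\setminus S^t$ was rejected, so $|S^{t+1}|=k$. The largest such rejected entry of $z^{t+1}$ has magnitude $\eta\gamma_t$. Therefore $|x^t_j|\ge\eta\gamma_t$ for all $j\in S^t\cap S^{t+1}$, and at least $k-2s$ of these indices lie outside $S$. By the assumption on $k$,

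$$\tfrac{\rho^-}{2}\|x^t_{\overline S}\|^2\ge s\gamma_t^2/\rho^- .$$

On the other hand,

$$\gamma_t\|\bar x_{M_t}\|_1\le\gamma_t\sqrt{sv_t}\le s\gamma_t^2/\rho^-+\rho^-v_t/4 .$$

Substituting both into (4) gives $\|g^t_{I_t}\|\sqrt{w_t}\ge\Phi_t-\rho^-v_t/4\ge\Phi_t/2$.

**Counting exploring steps.** Every exploring step thus has $|I_t|\ge r'$. By Lemma 6, Lemma 7 applies with $c=r'/(2\kappa_\eta\rho^-)$. So there are at most $16\kappa_\eta s/r'$ exploring steps.

**Counting capturing steps.** Put $h_t=2\Delta_t/\rho^-$. A capturing step has $0<w_t\le v_t$, so (5) gives

$$h_t-h_{t+1}\ge\frac{(h_t+v_t)^2}{16\kappa_\eta v_t}.$$

For $\tau\ge v_t$ we have $v_t\le\min\{W(\tau),\tau\}$. Hence

$$\frac{v_t}{(h_t+v_t)^2}=\int_{h_t+v_t}^\infty\frac{2v_t}{\tau^3}\,d\tau\le f(h_t),\qquad\text{where } f(h)=\int_h^\infty\frac{2\min\{W(\tau),\tau\}}{\tau^3}\,d\tau .$$

So each capturing step satisfies $1\le16\kappa_\eta(h_t-h_{t+1})f(h_t)$. Exchanging the order of integration gives $\int_0^\infty f=2\Lambda_1(\bar x)$. By Lemma 13, there are at most $32\kappa_\eta\Lambda_1(\bar x)$ capturing steps.

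The two counts add up to less than $T$, which is a contradiction. The last inequality in the theorem follows from (3). $\square$

## B Proofs for Section 4

### B.1 Proof of Theorem 9

We give one instance for each term of the maximum.

**The depth term.** Let $p=\lfloor\sqrt\kappa/9\rfloor$. Then $p\ge2$ and $p\ge2\sqrt\kappa/27$. Take the partition of Lemma 14, and order its blocks so that their norms satisfy $c_1\ge\dots\ge c_n$. By Definition 2, $\Lambda_{p'}\le(p'/p)\Lambda_p$ for $p'\ge p$. Hence

$$\Lambda_{7\sqrt\kappa}(\bar x)\le95\,\Lambda_p(\bar x)\le700\,n .$$

We will place the blocks on disjoint coordinate sets $B_1,\dots,B_n$. The permuted signal is then $\bar x'=\sum_jc_ju_j$, where $u_j$ is a unit vector supported on $B_j$. Define

$$P=\sum_{j=2}^n\frac{c_j}{c_{j-1}}u_ju_{j-1}^\top,\qquad A=I-P .$$

Any $m+1$ consecutive blocks occupy at least $\lfloor m/p\rfloor+1$ classes of Lemma 14. So for $1\le m<n$,

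$$\|P^m\|=\max_j\frac{c_{j+m}}{c_j}\le\min\{1,\ 2^{(1-\lfloor m/p\rfloor)/2}\},$$

and $P^n=0$. It follows that $\|A\|\le2$ and

$$\|A^{-1}\|\le\sum_{m\ge0}\|P^m\|\le p\Big(1+\sum_{j\ge0}2^{-j/2}\Big)<4.5p .$$

The condition number of $A^\top A$ is therefore at most $81p^2\le\kappa$.

Since $A\bar x'=c_1u_1$, we have $F(x)=\frac12\|Ax-c_1u_1\|^2$. Suppose that $x$ vanishes on $B_{t+1}\cup\dots\cup B_n$. The residual $Ax-c_1u_1$ is then determined by $x$ and $u_1,\dots,u_{t+1}$, and it vanishes on $B_{t+2}\cup\dots\cup B_n$. Hence $F(x)$ and $\nabla F(x)$ do not depend on where the blocks $B_{t+2},\dots,B_n$ are placed.

Now place the blocks one at a time, always putting $B_{t+1}$ outside $U^t\cup B_1\cup\dots\cup B_t$. There is space because $d\ge(r+1)s$. The sets $U^t$ are nested, so all later blocks also avoid $U^t$. By the previous paragraph, $U^{t+1}$ is determined once $B_{t+1}$ is placed, so the procedure is well defined. At the end $B_n\cap U^{n-1}=\emptyset$, and the scheme needs at least $n$ iterations.

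**The term $\kappa s/r$.** Let $m=\lfloor\kappa/4\rfloor$, and let $\alpha_1,\dots,\alpha_s$ be the non-zero entries of $\bar x$. Fix disjoint groups $Q_1,\dots,Q_s$ of $m$ coordinates each. We will place $\alpha_i$ at some $j_i\in Q_i$. Define

$$F(x)=\frac12\sum_{j\notin\{j_1,\dots,j_s\}}x_j^2+\frac1{2m}\sum_{i=1}^s\Big(\sum_{j\in Q_i}x_j-\alpha_i\Big)^2 .$$

This is a least squares loss that vanishes at $\bar x'$. Its Hessian is block diagonal. It equals $I-e_{j_i}e_{j_i}^\top+\frac1m\mathbf 1\mathbf 1^\top$ on $Q_i$ and the identity outside the groups. The eigenvalues are $1$ and $1\pm\sqrt{1-1/m}$, so the condition number is at most $4m\le\kappa$.

The choice of $j_i$ enters $F$ only through the omitted term $x_{j_i}^2/2$. That term and its gradient vanish when $x_{j_i}=0$. We may therefore leave $j_i$ undecided until the first $t$ with $Q_i\subset U^t$, and then choose it in $Q_i\setminus U^{t-1}$. If there is no such $t$, choose a coordinate of $Q_i$ that the scheme never adds. Then $\mathrm{supp}(\bar x')\subset U^t$ forces all the groups into $U^t$, so $rt\ge ms$. $\square$

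### B.2 Proof of Theorem 10

We prescribe a trajectory in which two true coordinates take turns being inserted, receiving the coefficient zero, and being deleted. We then obtain $F$ by interpolation.

**Joining the pieces.** Let $t_0=\lceil(k-k_0)/r\rceil$. We may assume that the claimed bound is positive. Take $s/2$ copies of the construction in Lemma 16. The first $\lceil t_0/2\rceil$ copies have length $2$, and the others have length $\lfloor\kappa/250\rfloor\ge\kappa/375$. Denote the lengths by $n_1,n_2,\dots$ and their sum by $T$. Then

$$\frac{\kappa}{750}\Big(s-\frac{k-k_0}{r}-2\Big)\le T\le k .$$

Put the copies on consecutive blocks of $[T]$. In copy $j$, multiply the points and gradients by $\epsilon^j$ and the values by $\epsilon^{2j}$. Let $\bar x$ be the concatenation of the final points of all the copies. It has $s$ non-zero entries.

For $t=n_1+\dots+n_{j-1}+i$ with $0\le i<n_j$, define a triple $(X_t,G_t,V_t)$ as follows.

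- $X_t$ equals $\bar x$ on the blocks before $j$, equals $\epsilon^ja_i$ on block $j$, and is zero afterwards.
- $G_t$ equals $\epsilon^jb_i$ on block $j$ and is zero elsewhere.
- $V_t=\epsilon^{2j}f_i$.

Add the last triple $(\bar x,0,0)$.

For small $\epsilon$, all pairs of distinct triples satisfy (7) strictly. Indeed, (7) is unchanged by translating the points and by the scaling above, so pairs within one block are covered by Lemma 16. Now take a triple of block $j$ and a triple after that block. Subtract from both points the part of $\bar x$ before block $j$, and undo the scaling of block $j$. As $\epsilon\to0$, the later triple tends to $(a_{n_j},0,0)$, so the strict inequalities of Lemma 16 persist. Fix such an $\epsilon$.

We use three properties of these triples. The vector $X_t$ is non-negative and supported in $[t]$. The vector $G_t$ is supported in $\{t+1,t+3,\dots\}$, and its unique largest entry in magnitude is at $t+1$. Finally, $G_t$ is non-zero at some index of $S$.

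**The trajectory.** Add a set $E$ of $k+r$ further coordinates, and take $S^0\subset E$ of size $k_0$. For $t<T$, define recursively

$$x^t=X_t+\delta\mathbf 1_{[t]}+\delta^2\mathbf 1_{E\cap S^t},\qquad g^t=G_t-\delta^2\mathbf 1_{E\setminus S^t},$$

and obtain $S^{t+1}$ by applying the PHT selection rule to $z=x^t-\eta g^t$. For small $\delta>0$, the entries of $z$ on $E$ are positive and smaller than its entries on $[t]\cup\mathrm{supp}(G_t)$. All its other entries are zero.

We claim that

$$S^t\setminus E=[t]\cup Z_t,\qquad Z_t\subset\mathrm{supp}(G_{t-1})\setminus\{t\},\qquad|Z_t|<r,$$

where $Z_0=\emptyset$. Assume this for $t$. Then $Z_t\subset\{t+2,t+4,\dots\}$, so $G_t$ vanishes on $S^t$. Since $|E\setminus S^t|\ge r$, the $r$ new indices of $J^{t+1}$ lie in $\mathrm{supp}(G_t)\cup E$, and they include $t+1$. Thus the zeros of $z$ on $J^{t+1}$ are exactly $Z_t$.

If $Z_t\neq\emptyset$, then $G_{t-1}$ has more than one non-zero entry, which is impossible in a copy of length $2$. So $t>t_0$ and $|S^t|=k$. The step then discards $r$ indices, and these include all of $Z_t$. In every case, the indices of $J^{t+1}$ in $[t]\cup\mathrm{supp}(G_t)$ are kept, because they carry the largest entries and number at most $T\le k$. This proves the claim for $t+1$.

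**The function.** For small $\delta$, the triples $(x^t,g^t,V_t)$ with $t<T$, together with $(\bar x,0,0)$, still satisfy (7). Let $F$ be given by Lemma 15. Its minimizer is $\bar x$.

By the claim, $x^t$ is supported in $S^t$, and $\nabla F(x^t)=g^t$ vanishes on $S^t$. So $x^t$ minimizes $F$ over $S^t$, and the prescribed trajectory is the run of PHT($r$) on $F$. Since $g^t$ is non-zero at an index of $S$, we have $S\not\subset S^t$ for all $t<T$. $\square$

### B.3 Proof of Proposition 11

Take disjoint sets $S$ and $S^0$ of sizes $s$ and $k$. Put $\bar x=\mathbf 1_S/\sqrt s$, $u=\mathbf 1_{S^0}/\sqrt k$ and $q=(\rho^+-\rho^-)/(\rho^++\rho^-)$. Let

$$H=\rho^+I-\frac{\rho^+-\rho^-}{2}(\bar x-u)(\bar x-u)^\top,\qquad F(x)=\tfrac12(x-\bar x)^\top H(x-\bar x).$$

The eigenvalues of $H$ are $\rho^-$ and $\rho^+$. A direct calculation gives $\nabla F(qu)=-\rho^+(1-q)\bar x$. This vanishes on $S^0$, so $x^0=qu$. The support does not change if $\eta\rho^+(1-q)/\sqrt s<q/\sqrt k$, which is the assumed bound on $k$. $\square$

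## C Technical Lemmas

**Lemma 12.** *Assume (1) and (2). If $x$ is $k$-sparse and $F(x)\le F(\bar x)$, then $|x_i|>|x_j|$ for all $i\in S$ and $j\notin S$.*

*Proof.* RSC gives $\frac{\rho^-}{2}\|x-\bar x\|^2\le\|\nabla_{k+s}F(\bar x)\|\,\|x-\bar x\|$. By (2), $\sqrt2\|x-\bar x\|<\bar x_{\min}$. Hence

$$|x_i|-|x_j|\ge\bar x_{\min}-|x_i-\bar x_i|-|x_j|\ge\bar x_{\min}-\sqrt2\|x-\bar x\|>0.\qquad\square$$

**Lemma 13.** *Let $h_0\ge\dots\ge h_T>0$, and let $f\ge0$ be non-increasing on $(0,\infty)$. Then $\sum_{t<T}(h_t-h_{t+1})f(h_t)\le\int_0^\infty f$.*

*Proof.* The term with index $t$ is at most the integral of $f$ over $[h_{t+1},h_t]$. $\square$

**Lemma 14.** *Say that a block $B\subset S$ has class $j\in\mathbb Z$ if $\|\bar x_B\|^2\in(2^{j-1},2^j]$. For every integer $p\ge2$, there is a partition of $S$ into $n\ge\Lambda_p(\bar x)/7$ blocks with at most $p$ blocks in each class.*

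*Proof.* Start with singletons, and process the classes in increasing order. While the current class has more than $p$ blocks, merge two of them. The merged block lies in the next class. Call a class *crowded* if a merge took place in it. At the end, every class has at most $p$ blocks, and every crowded class has at least $p-1\ge p/2$.

By Definition 2, $\Lambda_p$ is subadditive over vectors with disjoint supports. We split $\bar x$ according to the initial classes of its entries.

Entries that start in an uncrowded class remain singletons there. By (3), their depth is at most their number.

Next consider a maximal run $j+1,\dots,j+m$ of crowded classes. The entries that start in this run have squares larger than $2^j$. They end in blocks of class at most $j+m+1$, so their squares sum to at most $p2^{j+m+2}$. By (3), their depth is at most

$$p\,(1+(m+2)\log2)\le3.5\,pm .$$

The run contains at least $pm/2$ final blocks. Summing over the runs and the singletons gives $\Lambda_p(\bar x)\le7n$. $\square$

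**Lemma 15** (Taylor, Hendrickx and Glineur [18, Theorem 4], rearranged). *Let $\kappa>1$, and let $(a_i,b_i,f_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ be finitely many triples. Suppose that for all $i\ne j$,*

$$f_i-f_j-\langle b_j,a_i-a_j\rangle-\tfrac12\|a_i-a_j\|^2\ \ge\ \frac{\|(a_i-b_i)-(a_j-b_j)\|^2}{2(\kappa-1)}. \tag{7}$$

*Then there is a $1$-strongly convex, $\kappa$-smooth $F$ on $\mathbb R^d$ with $F(a_i)=f_i$ and $\nabla F(a_i)=b_i$ for all $i$.*

**Lemma 16.** *Let $2\le n\le\kappa/250$. Put $\beta_m=4$ for $m\le n-2$ and $\beta_{n-1}=\beta_n=5\sqrt n$. In $\mathbb R^n$, define for $0\le i<n$*

$$a_i=\mathbf 1_{[i]},\qquad b_i=-5\sqrt n\,e_{i+1}-\sum_{\substack{i<m\le n\\ m-i\text{ odd}}}\beta_me_m,\qquad f_i=3n-i,$$

*and let $a_n=\sqrt n(e_{n-1}+e_n)$, $b_n=0$ and $f_n=0$. Then (7) holds strictly for all $i\ne j$.*

*Proof.* Let $\Gamma_{ij}$ be the left side of (7). Note that $\langle b_j,a_j\rangle=0$ and $\|a_i-a_n\|^2\le3n$. There are four cases.

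- If $i<j<n$, then $\langle b_j,a_i\rangle=0$ and $\Gamma_{ij}=(j-i)/2$.
- If $j<i<n$, then $-\langle b_j,a_i\rangle\ge4\lceil(i-j)/2\rceil$, so $\Gamma_{ij}\ge(i-j)/2$.
- If $j=n$, then $\Gamma_{ij}\ge2n-3n/2$.
- If $i=n$, one of $n-1$ and $n$ appears in the sum defining $b_j$. So $-\langle b_j,a_n\rangle\ge5n$, and $\Gamma_{ij}\ge5n-3n-3n/2$.

Thus $\Gamma_{ij}\ge1/2$ in every case.

For $i\in\{n-2,n-1\}$ we have $\|b_i\|^2=100n$. For smaller $i$ we have $n\ge3$ and

$$\|b_i\|^2\le(5\sqrt n+4)^2+25n+16n\le100n .$$

So each vector $a_i-b_i$ is non-negative and has squared norm at most $101n$. The right side of (7) is therefore at most $101n/(\kappa-1)<1/2$. $\square$
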